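# The Limits of Safe Borrowing from Prior Studies in Gaussian Experiments with Many Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Finan and Pouzo (2026) show that, asymptotically and at each fixed parameter value, an experiment can gain from unbiased prior studies and lose nothing to biased ones. We ask how large the gain can be when the protection must be exact. There are $K$ cells with unit-variance Gaussian outcomes and a shared budget of $n\ge2$ observations per cell. A procedure is *safe* if every cell's mean squared error is at most $1/n$, whatever the biases. Safe fixed designs gain nothing. With adaptive sampling and cells drawn from a population $G$, the best safe error, relative to $1/n$, converges as $K\to\infty$ to the value of a one-cell stopping problem. A single design attains this value for every $G$. If each cell has an unbiased source, the value is below one half for large $n$. It is never below $0.022$, which rules out the oracle gain from large sources. If the source is a correct Gaussian prior worth $cn$ observations, with $c\to0$ and $cn\to\infty$, the value is $1/(1+c)+(\kappa+o(1))c^2$ for an explicit $\kappa\approx0.967$. In that case safety is free to first order.

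## 1 Introduction

An experiment with many treatments or subgroups often starts with estimates from earlier studies. These estimates improve precision when they are right and distort conclusions when they are wrong. Since separate decisions rest on the separate cells, an experimenter may be willing to borrow only if no cell is estimated worse as a result.

Finan and Pouzo (2026) offer a guarantee of this kind for Bayesian model averaging. Their Theorem 1 holds cell by cell, under fixed or adaptive assignment. An unbiased source whose precision is $c$ times that of the experiment multiplies the error bound by $1/(1+c)$. If every source is biased and a diffuse one is included, the standard rate is retained. Both statements hold the biases fixed as the sample grows, so they do not cover biases of the order of a standard error.

This paper determines how far the guarantee can be strengthened. We require that every cell's mean squared error be no larger than in a balanced trial, at the actual sample size and for all biases. The total budget may never be exceeded. For a fixed design, classical admissibility theory leaves no room for a gain. Finan and Pouzo take the assignment rule as given, and the answer changes once it is chosen together with the estimator.

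We obtain three results for Gaussian outcomes with known variance and a budget of $n\ge2$ observations per cell. Errors are stated relative to the balanced trial.

First, we identify the optimum when there are many cells, drawn independently from a population. It is the value of a stopping problem for one cell, in which safety holds at every parameter but the budget holds only on average. One design attains it in the limit without knowing the population or which sources are valid (Theorem 1).

Second, the gain from unbiased sources is substantial but limited. If every cell has an unbiased source, the limiting error is below one half for large $n$. No safe procedure has average error below $0.022$, for any number of cells (Theorem 2). On this scale the oracle factor of Finan and Pouzo is $(1+c)^{-2}$. It is therefore compatible with exact safety in large experiments when $c\le0.42$, and never when $c\ge6$.

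Third, we find the price of safety for a correct Gaussian prior worth $cn$ observations. Unrestricted pooling has error $1/(1+c)$. As $c\to0$ and $cn\to\infty$, safety adds $(\kappa+o(1))c^2$ to the many-cell limit, with $\kappa\approx0.967$ (Theorem 3).

The mechanism resembles insurance. Cells that agree with their source stop early, and the observations they release go to cells that disagree. The difficulty is that every cell may disagree, and the experimenter has no spare observations at the start. Our design first earns a reserve by a method that harms no cell. Afterwards it borrows only when the reserve covers the worst case.

**Related literature.** One line of work protects a single parameter up to a positive tolerance. It includes the restricted Bayes problem of Hodges and Lehmann (1952), the limited translation rules of Efron and Morris (1971, 1972), Bickel (1983), Oberst et al. (2022), and Armstrong, Kline and Sun (2025). Sample sizes are fixed there, so the gain vanishes with the tolerance. Our one-cell problem is a sequential restricted Bayes problem with zero tolerance.

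A second line gives exact protection to the *sum* of the errors (Stein, 1956; Green and Strawderman, 1991). Its sequential branch is the closest to our construction. Natarajan and Strawderman (1985) use the Stein effect to stop early without raising total risk, and we adapt that idea to build the reserve. See also Ghosh, Nickerson and Sen (1987). Rosenman and Hunter (2026) assign treatments adaptively to reduce the total risk of shrinkage estimators, and Adusumilli, Gu and Tao (2026) study empirical Bayes methods for collections of adaptive experiments. We know of no published determination of the best gain under exact protection of every cell.

Several other tools are familiar. Learning the population from parallel problems is due to Robbins (1956), and relaxing a hard budget to an average one follows Whittle (1988). Taking a second sample when the first contradicts a prior guess goes back to Katti (1962). Our lower bound in Theorem 2 is a constrained risk inequality in the spirit of Brown and Low (1996), here for arbitrary bounded stopping rules.

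**Roadmap.** Section 2 gives the model and Section 3 the main results. Section 4 works out an explicit rule. Section 5 treats non-Gaussian outcomes and treatment contrasts, and Section 6 concludes. Proofs are in the Supplemental Material.

## 2 Setup

**The experiment.** There are $K$ cells with unknown mean outcomes $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^K$. Cells may be the arms of a trial. They may also be treatment–covariate pairs, if recruitment can be directed across covariate groups.

**Prior sources.** There is a fixed number $L$ of sources. For cell $j$ they report $\zeta_j=(\zeta_j^1,\dots,\zeta_j^L)\in\mathbb R^L$. As in Finan and Pouzo (2026), source $s$ is *unbiased* in cell $j$ if $\zeta_j^s=\theta_j$.

**Procedures.** At each step a procedure either samples a cell or stops. It may use the sources, all past outcomes, and independent randomization. It ends with $N_j$ observations and an estimate $\hat\theta_j$ for each cell. Its relative risk in cell $j$ is
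$$R_j(\theta,\zeta)=n\,\mathbb E_{\theta,\zeta}(\hat\theta_j-\theta_j)^2 .$$
The *benchmark* takes $n$ observations in a cell and reports their mean. With unit outcome variance it has $R_j=1$. A procedure is **safe** if
$$R_j(\theta,\zeta)\le1\qquad\text{for all } j,\ \theta\text{ and }\zeta .$$

**Performance.** Let $G$ be any distribution on $\mathbb R\times\mathbb R^L$. We write $\mathcal R_K(G)$ for the expectation of $K^{-1}\sum_jR_j$ when the pairs $(\theta_j,\zeta_j)$ are independent draws from $G$. The population $G$ is used only to compare safe procedures. Safety itself assumes nothing about how the means relate to the sources.

## 3 Theoretical Results

We maintain two assumptions, except where Section 5 relaxes the first.

**Assumption 3.1.** Outcomes are independent, and those in cell $j$ have distribution $\mathcal N(\theta_j,1)$.

**Assumption 3.2.** The budget satisfies $\sum_jN_j\le Kn$ almost surely, for an integer $n\ge2$.

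The following consequence of classical theory explains why the design must adapt.

**Proposition 3.1.** *If the allocation does not depend on outcomes, every safe procedure has $R_j\equiv1$ for all $j$.*

*Proof.* See Appendix B.1. ∎

### 3.1 The Many-Cell Limit

A *one-cell rule* $q$ sees one vector $\zeta\in\mathbb R^L$, samples one cell up to a bounded stopping time $N$, and reports $\hat\theta$. It may be randomized, and the bound on $N$ may exceed $n$. Let
$$r_q(\theta,\zeta)=n\,\mathbb E_{\theta,\zeta}(\hat\theta-\theta)^2,\qquad b_q(\theta,\zeta)=\mathbb E_{\theta,\zeta}N .$$
The rule is *safe* if $r_q\le1$ everywhere, and *source-free* if it ignores $\zeta$. Writing $Gf=\int f\,dG$, define
$$\rho_n(G)=\inf\{Gr_q:\ q\text{ is safe and }Gb_q\le n\}.$$

**Theorem 1.**

1. *Every safe procedure satisfies $\mathcal R_K(G)\ge\rho_n(G)$, for all $K$ and $G$.*
2. *For fixed $n$ there is a sequence of safe procedures, not depending on $G$, such that $\mathcal R_K(G)\to\rho_n(G)$ as $K\to\infty$ for every $G$.*
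3. *For every $G$, $\rho_n(G)<1$.*

*Proof.* See Appendix B.2. ∎

**Remarks.** A rule that is feasible for $\rho_n(G)$ may overspend badly under another population. Part 2 shows that guarding against this, and learning $G$, cost nothing in the limit. Only performance is asymptotic. Safety and the budget hold exactly for every $K$.

### 3.2 Unbiased Sources

The most favorable case is summarized by
$$\rho_n^*=\inf\{r_q(0):\ q\text{ is source-free and safe, and }b_q(0)\le n\}.$$

**Theorem 2.**

1. *For all $n$ and $G$, $\ \rho_n(G)\ge\rho_n^*\ge0.022$. The first inequality is an equality if $G(\theta=\zeta^s)=1$ for some $s$.*
2. *If $G$ is fixed and $G(\theta\in\{\zeta^1,\dots,\zeta^L\})=1$, then $\limsup_{n\to\infty}\rho_n(G)\le0.493$.*

*Proof.* See Appendix B.4. ∎

**Remarks.** In part 2 the unbiased source is unknown and may differ across cells.

The theorem also has a reading with non-random means. Fix $(\theta,\zeta)$, translate each cell by $\theta_j$, and apply Theorem 1(1) to a point mass at zero. Every safe procedure then satisfies $K^{-1}\sum_jR_j(\theta,\zeta)\ge\rho_n^*$ at *every* parameter value.

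Conversely, center the outcomes at one source and run the design of Theorem 1 with all sources set to zero. That design visits the cells in random order, so it treats them symmetrically. If the chosen source is unbiased throughout, the risk of *each* cell tends to $\rho_n^*$.

### 3.3 The Price of Safety for a Correct Gaussian Prior

Now take one source whose Gaussian prior is correct. Under $G_\nu$, the conditional law of $\theta$ given $\zeta$ is $\mathcal N(\zeta,1/\nu)$. Let $c=\nu/n$. Without the safety constraint, the value of the one-cell problem is $1/(1+c)$.

Let $Z$ be standard normal, and define $a_*$ and $\kappa$ by
$$\mathbb E\max(Z^2,a_*)=2,\qquad \kappa=\operatorname{Var}\max(Z^2,a_*).$$
Numerically, $a_*\approx1.688$ and $\kappa\approx0.967$.

**Theorem 3.** *If $c\to0$ and $\nu=cn\to\infty$, then*
$$\rho_n(G_\nu)=\frac1{1+c}+(\kappa+o(1))\,c^2 .$$

*Proof.* See Appendix B.5. ∎

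**Remarks.** Safe adaptive designs retain a fraction $1-\kappa c+o(c)$ of the gain from pooling, while safe fixed designs retain none. The rule in the proof reports essentially the posterior mean. A cell whose mean lies $z$ prior standard deviations from the source receives about
$$n+\nu\,\big(\max(z^2,a_*)-2\big)$$
observations.

The same limiting performance is attained when the means are fixed and $\zeta_j$ is the average of an independent Gaussian pilot with $\nu$ observations from cell $j$. After centering at $\zeta_j$, the means are again independent $\mathcal N(0,1/\nu)$ variables.

## 4 An Explicit Two-Stage Rule

Fix an anchor $\alpha\in\mathbb R$, such as the value reported by a source. Let $m=8\lceil n/10\rceil$.

1. Take $m$ observations, with mean $\bar Y$, and compute $x=\sqrt m(\bar Y-\alpha)$.
2. If $|x|\le1.07$, stop and report $\bar Y$.
3. Otherwise continue to $15m/8$ observations in total. Report their mean minus $\operatorname{sgn}(x)/(3\sqrt m)$.

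A cell thus receives about $0.8n$ or about $1.5n$ observations.

**Proposition 4.1.** *This rule has $r_q\le0.985$ at every $\theta$. At $\theta=\alpha$ it has $r_q\le0.493$ and $b_q\le1.2491\,m=(0.99928+o(1))\,n$.*

*Proof.* See Appendix B.3. ∎

## 5 Extensions

### 5.1 Non-Gaussian outcomes and unknown variances

Fix $\underline\sigma>0$ and $\bar\mu<\infty$. Let $\mathcal P$ be the class of distributions with variance at least $\underline\sigma^2$ and fourth central moment at most $\bar\mu$. Such classes cover binary outcomes with success probabilities bounded away from zero and one. Cell $j$ now has an unknown outcome distribution in $\mathcal P$, with variance $\sigma_j^2$.

**Proposition 5.1.** *Consider one source $\zeta\in\mathbb R^K$. For $n\ge n_0(\mathcal P)$ and $K\ge K_0(n,\mathcal P)$, some procedure using at most $Kn$ observations satisfies*
$$\mathbb E(\hat\theta_j-\theta_j)^2\le\sigma_j^2/n$$
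*for all cells and all outcome distributions in $\mathcal P$. When $\theta=\zeta$, the bound improves to $\sigma_j^2/(2n)$ in every cell.*

*Proof.* See Appendix B.6. ∎

### 5.2 Treatment contrasts

Let each cell be a subgroup with a treated arm and a control arm, both Gaussian with unit variance. The budget is $2n$ subjects per subgroup. Sources and safety now refer to the subgroup's treatment effect.

If subjects are sampled in treated–control pairs, the pair difference divided by $\sqrt2$ satisfies Assumption 3.1. Theorems 1–3 then apply to the rescaled effects.

Unpaired sampling cannot break the floor of $0.022$. Starting from any parameter value, move a subgroup's treated mean by $t$ and its control mean by $-t$. After centering and a change of sign, every observation in the subgroup is $\mathcal N(t,1)$. Safety requires a mean squared error for $t$ of at most $1/(2n)$. The average relative risk is therefore at least $\rho_{2n}^*$.

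## 6 Concluding Remarks

In Gaussian experiments with many cells, the oracle and robustness properties of Finan and Pouzo (2026) have a counterpart in which robustness is exact. It requires an adaptive design. Correct priors that are small relative to the experiment can then be used at almost full efficiency, whereas the benefit of large sources is capped.

Two questions remain open. We have bounded $\rho_n^*$ but not computed it, and for large $n$ our bounds are $0.022$ and $0.493$. We also give no rate of convergence in $K$. The reserve in our construction grows slowly, so practical designs for a moderate number of cells will need further work.

# Supplemental Material

## A Supporting Lemmas

The first lemma supplies the reserve. We prove it for the class $\mathcal P$ of Section 5.1, with $R_j=n\mathbb E(\hat\theta_j-\theta_j)^2/\sigma_j^2$. The shrinkage function and its expansion follow Stein (1956).

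**Lemma A.1.** *For $n\ge2$ there is a procedure for five cells that uses at most $5n$ observations and has $R_j<1$ for all $j$ and all distributions in $\mathcal P$. It uses either $5n$ or $5n-1$ observations. The latter has positive probability, which is bounded below over $\mathcal P$ when $\theta=0$.*

*Proof.* For $x\in\mathbb R^5$ and constants $B\ge3$ and $0<\epsilon\le1$, let
$$g(x)=\frac1{1+|x|^2},\qquad w_j=x_j^2g,\qquad f_j=\epsilon x_jg,\qquad \gamma=\epsilon g/B^2 .$$
Then $g+\sum_jw_j=1$, $\ \partial_jf_j=\epsilon g(1-2w_j)$, and $f_j^2\le\epsilon^2g$.

Take $m=n-1$ observations per cell, with vector of means $\bar X$, and set $x=\bar X/B$. Each cell is still owed one observation. With probability $4.5\gamma(x)$, withdraw this observation from a uniformly chosen cell. In that event, give it to cell $j$ with probability $w_j(x)$, and leave it unused with probability $g(x)$. Thus
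$$\mathbb P(N_j=n-1\mid x)=0.9\gamma(1-w_j),\qquad \mathbb P(N_j=n+1\mid x)=3.6\gamma w_j .$$
With $\bar Y_j$ the final sample mean, report $\hat\theta_j=\bar Y_j-N_jf_j(x)/(n^2B)$.

An observation is saved with probability $4.5\epsilon B^{-2}\mathbb Eg(x)^2>0$. By Jensen's inequality this is bounded below over $\mathcal P$ when $\theta=0$.

To compute the risk, write $e=\bar X-\theta$, $u=\theta/B$ and $Q=me_j^2/\sigma_j^2$, so that $\mathbb EQ=1$. Let $x^t$ be $x$ with its $j$th coordinate replaced by $u_j+te_j/B$. Independence gives $\mathbb E[e_jf_j(x^0)]=0$. Expanding the square therefore yields
$$R_j=\mathbb E\frac n{N_j}+\mathbb E\Big[(Q-1)\frac{nm}{N_j^2}\Big]-\frac2{nB^2}\,\mathbb E\Big[Q\int_0^1\partial_jf_j(x^t)\,dt\Big]+\frac{\mathbb E[N_j^2f_j(x)^2]}{n^3B^2\sigma_j^2}.\tag{A.1}$$

Each $F\in\{g,gw_j\}$ satisfies $0\le F\le g$ and $|\nabla F|\le3g$. Also $g(u+h)\le(1+|h|)^2g(u)$. Treating $|h|\le1$ and $|h|>1$ separately gives
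$$|F(u+h)-F(u)|\le12\,g(u)\,(|h|+|h|^2).$$
By the fourth-moment bound, replacing $F(x)$ or $F(x^t)$ by $F(u)$ changes its expectation by at most $Cg(u)/B$, with or without the weight $Q$. Here and below $C$ depends only on $n$ and $\mathcal P$.

Now consider the terms of (A.1). Since $n/(n-1)\le2$ and $n/(n+1)\ge2/3$,
$$n\big(\mathbb E[n/N_j\mid x]-1\big)\le1.8\gamma(1-w_j)-2.4\gamma w_j=\gamma(1.8-4.2w_j).$$
Next, $\mathbb E[nm/N_j^2\mid x]$ is a constant plus a linear combination of $\gamma$ and $\gamma w_j$. Since $\mathbb E(Q-1)=0$, the second term is at most $C\gamma(u)/B$. The third term, multiplied by $n$, is at most $\gamma(u)(-2+4w_j(u)+C/B)$. The fourth is at most $C\epsilon\gamma(u)$. Altogether,
$$n(R_j-1)\le\gamma(u)\,\big(-0.2+C/B+C\epsilon\big).$$
This is negative for all $u$ once $B$ is large and $\epsilon$ is small. ∎

**Lemma A.2.** *For every safe procedure on $K$ cells and every $G$, there is a safe one-cell rule $q$ with $Gr_q=\mathcal R_K(G)$ and $Gb_q=K^{-1}\mathbb E_G\sum_jN_j$.*

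*Proof.* Put the real cell in a uniformly random position. Draw the other $K-1$ pairs from $G$, simulate their outcomes, and run the procedure. The simulated quantities are independent randomization, and at most $Kn$ real observations are used. For each $(\theta,\zeta)$, the risk $r_q(\theta,\zeta)$ is an average of values $R_j\le1$. Integrating over $G$ gives the two identities. ∎

**Lemma A.3.** *If $q$ is safe and $N\le M$, then $r_q$ and $b_q$ are Lipschitz in $\theta$, with a constant depending only on $M$ and $n$.*

*Proof.* Fix $\theta$ and $\zeta$. The likelihood ratio of $\theta+h$ to $\theta$ is
$$\Lambda_h=\exp\Big(h\sum_{i\le N}(Y_i-\theta)-h^2N/2\Big).$$
Differentiation shows that $|\Lambda_h-1|\le C_M|h|(\Lambda_1+\Lambda_{-1})$ for $|h|\le1/2$. Hence every statistic $U\ge0$ satisfies
$$|\mathbb E_{\theta+h}U-\mathbb E_\theta U|\le C_M|h|\,(\mathbb E_{\theta+1}U+\mathbb E_{\theta-1}U).$$
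Taking $U=N$ handles $b_q$. For $U=(\hat\theta-\theta)^2$, safety gives $\mathbb E_{\theta\pm1}U\le4$ and $|\mathbb E_{\theta+h}U-\mathbb E_{\theta+h}(\hat\theta-\theta-h)^2|\le3|h|$. This handles $r_q$. ∎

**Lemma A.4.** *There is a list $q_1,q_2,\dots$ of safe one-cell rules such that, for every $G$,*
$$\inf\{Gr_{q_i}:Gb_{q_i}<n\}=\rho_n(G).$$

*Proof.* Fix integers $M\ge n$ and $A\ge1$, and consider the safe source-free rules with $N\le M$. By Lemma A.3 and the Arzelà–Ascoli theorem, a finite subset $\mathcal Q_{M,A}$ approximates all their pairs $(r,b)$ within $1/A$ on $[-A,A]$.

List all rules that select a member of some $\mathcal Q_{M,A}$ by a dyadic step function of $\zeta$. By this we mean a function that is constant on each of finitely many dyadic cubes and on the complement of their union. The list is countable and its members are safe, so the infimum is at least $\rho_n(G)$.

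For the reverse inequality, fix $G$. Lemmas A.1 and A.2 give a safe rule $q_0$ with
$$Gr_{q_0}<1,\qquad Gb_{q_0}<n.\tag{A.2}$$
Mix a nearly optimal rule with a small probability of $q_0$. This gives a nearly optimal safe rule $q$ with $Gb_q<n$ and $N\le M$ for some $M\ge n$.

For each fixed $\zeta$, the rule $q$ is a safe source-free rule. Replace it by the first member of $\mathcal Q_{M,A}$ that approximates it. This selection is measurable and takes finitely many values. It therefore agrees with a dyadic step function outside a set of arbitrarily small $G$-measure. Since $r\le1$ and $b\le M$, taking $A$ large gives a listed rule whose two integrals are arbitrarily close to $Gr_q$ and $Gb_q$. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Fix $\zeta$ and the means of all cells other than $j$. Their outcomes then act as independent randomization. Give $\theta_j$ a normal prior and let its variance tend to infinity. The Bayes risks show that $\sup_{\theta_j}R_j\ge\mathbb E[n/N_j]$.

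Now $n/N_j\ge2-N_j/n$, with equality only at $N_j=n$. Safety and the budget give
$$K\ge\sum_j\mathbb E[n/N_j]\ge\sum_j\mathbb E[2-N_j/n]\ge K.$$
Hence $N_j=n$ almost surely. The mean of $n$ observations from $\mathcal N(\theta_j,1)$ is admissible under squared error (Blyth, 1951), so $R_j\le1$ forces $R_j\equiv1$. ∎

### B.2 Proof of Theorem 1

Part 1 follows from Lemma A.2, and part 3 from (A.2). We prove part 2.

**Step 1: Constants.** For each integer $\ell\ge1$, let $M_\ell\ge n$ bound the sample sizes of $q_1,\dots,q_\ell$.

An *audit of level $\ell$* takes $n_\ell\ge n$ observations in each of $k_\ell$ new cells and reports their sample means $\bar Y_j$. For $i\le\ell$, it estimates $Gr_{q_i}$ and $Gb_{q_i}$ by averaging $r_{q_i}(\bar Y_j,\zeta_j)$ and $b_{q_i}(\bar Y_j,\zeta_j)$. These functions are bounded, and they are Lipschitz by Lemma A.3. We can therefore choose $n_\ell$ and $k_\ell$, independently of $G$, so that all $2\ell$ estimates are accurate to $1/\ell$ with probability at least $1-1/\ell$.

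Consider a random walk started at zero, with independent steps in $[-M_\ell,M_\ell]$ of mean at least $1/\ell$. Summing Hoeffding's inequality over time gives an $h_\ell>0$ such that any such walk ever falls below $-h_\ell$ with probability at most $1/\ell$. Choose strictly increasing integers $S_\ell\ge k_\ell n_\ell+h_\ell+M_\ell$.

**Step 2: The design.** For $K<36$ use the benchmark. Otherwise visit the cells in uniformly random order. The *reserve* is $n$ times the number of finished cells, minus the number of observations used.

1. *Save.* Apply Lemma A.1 to $\lfloor\sqrt K\rfloor$ blocks of five cells. Let $S\le\sqrt K$ be the resulting reserve, and let $\ell$ be the largest level with $S_\ell\le S$.
2. *Audit.* Run an audit of level $\ell$. Among $q_1,\dots,q_\ell$, keep the rules with estimated cost at most $n-2/\ell$, and select the one with least estimated risk.
3. *Borrow.* Apply the selected rule to successive cells for as long as the reserve is at least $M_\ell$.

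If no level or no rule qualifies, or if the third phase ends, use the benchmark in all remaining cells. The first two phases occupy at most $6\sqrt K\le K$ cells.

**Step 3: Budget and safety.** The reserve never becomes negative, so Assumption 3.2 holds. Fix any $(\theta,\zeta)$. Conditionally on the order and the earlier data, each cell or block is handled by a safe method applied to fresh observations. Hence $R_j\le1$ for every $j$.

**Step 4: Performance.** Fix $G$ and a listed rule $q_i$ with $Gb_{q_i}<n$. The blocks save an observation independently and with a common positive probability. Thus $S\to\infty$ and $\ell\to\infty$ in probability.

Suppose that $\ell\ge i$, that $Gb_{q_i}\le n-3/\ell$, and that the audit is accurate. Then $q_i$ qualifies, and the selected rule $q$ satisfies
$$Gb_q\le n-1/\ell,\qquad Gr_q\le Gr_{q_i}+2/\ell .$$
The reserve enters the third phase at or above $h_\ell+M_\ell$, and its steps $n-N$ have mean at least $1/\ell$. So this phase ends early with conditional probability at most $1/\ell$.

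A cell in a position after $6\sqrt K$ is independent of the earlier cells. Its conditional risk is $Gr_q$ if the third phase is still running, and at most one in every case. Therefore $\limsup_K\mathcal R_K(G)\le Gr_{q_i}$. Lemma A.4 and part 1 complete the proof. ∎

### B.3 Proof of Proposition 4.1

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\mu=\sqrt m(\theta-\alpha)$ and $Z=x-\mu$. By symmetry we may assume $\mu\ge0$.

In units of $m^{-1/2}$, the error is $Z$ if the rule stops early. Otherwise it is
$$\tfrac8{15}Z+\xi-\tfrac13\operatorname{sgn}(x),$$
where $\xi$ is independent of $Z$, with mean zero and variance $\frac8{15}\cdot\frac7{15}$. The moments of $Z$ of orders $0,1,2$ on $\{Z>-z\}$ are $\Phi(z)$, $\phi(z)$ and $\Phi(z)-z\phi(z)$. It follows that
$$m\,\mathbb E(\hat\theta-\theta)^2=1+F(\mu-1.07)+F(-\mu-1.07),$$
where
$$F(z)=\tfrac{161}{225}z\phi(z)-\tfrac{16}{45}\big(\Phi(z)+\phi(z)\big),\qquad F'(z)=\tfrac1{225}(1-z)(161z+81)\phi(z).$$

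Thus $F$ decreases from $F(-\infty)=0$ until $z=-81/161$, increases until $z=1$, and then decreases. In particular $F(-\mu-1.07)<0$ and $F(\mu-1.07)\le\max\{F(-1.07),F(1)\}$.

To five decimals, $\Phi(1)=0.84134$, $\phi(1)=0.24197$, $\Phi(-1.07)=0.14231$ and $\phi(1.07)=0.22506$. These give $F(1)<-0.212$ and $F(-1.07)<-0.3029$. Since $n/m\le5/4$, we obtain $r_q\le\frac54(0.788)=0.985$ everywhere. At $\mu=0$,
$$r_q\le\tfrac54(0.3942)<0.493,\qquad b_q=m\big(1+\tfrac74\Phi(-1.07)\big)\le1.2491\,m.\qquad∎$$

### B.4 Proof of Theorem 2

**Part 2.** Use $\lceil\sqrt n\rceil$ preliminary observations, and take as anchor the source value nearest to their mean. Then run the rule of Section 4 on fresh observations. This rule is safe conditionally on the anchor.

For $G$-almost every $(\theta,\zeta)$, the anchor equals $\theta$ with probability tending to one. Dominated convergence and Proposition 4.1 give $\limsup Gr_q\le0.493$ and $\limsup Gb_q/n<1$.

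**Part 1: comparison with $\rho_n^*$.** Given a safe rule $q$, draw $(\theta_0,\zeta)$ from $G$. Add $\theta_0$ to all outcomes, run $q$ with sources $\zeta$, and subtract $\theta_0$ from its estimate. The result is a safe source-free rule whose risk and cost at zero are $Gr_q$ and $Gb_q$. Hence $\rho_n(G)\ge\rho_n^*$. If $\theta=\zeta^s$ almost surely, centering at $\zeta^s$ gives the reverse inequality.

**Part 1: the floor.** Let $q$ be safe and source-free, with $b_q(0)\le n$. Put $\theta_1=\sqrt{3/n}$. All expectations below are under $\theta=0$.

Realize $\theta_1\sum_{i\le k}Y_i$ as $W_{3k/n}$ for a standard Brownian motion $W$. Include the rule's randomization in the initial $\sigma$-field. Then $\tau=3N/n$ is a bounded stopping time with $\mathbb E\tau\le3$. The likelihood ratios of $\pm\theta_1$ to $0$ are $\Lambda_\pm=e^{\pm W_\tau-\tau/2}$. Set
$$\Lambda=\tfrac12(\Lambda_++\Lambda_-)=e^{-\tau/2}\cosh W_\tau,\qquad U=e^{-\tau/2}.$$
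Then $\mathbb E\Lambda=1$, $\ \Lambda_+\Lambda_-=U^2$, and $U\le\min(1,\Lambda)$.

*Step 1: What safety implies.* Let $A=\hat\theta/\theta_1$. Using safety at $\pm\theta_1$ and then minimizing pointwise over $A$,
$$\frac{4r_q(0)+1}3\ge\mathbb E\Big[4A^2+\tfrac12\Lambda_+(A-1)^2+\tfrac12\Lambda_-(A+1)^2\Big]\ge\mathbb EH,\qquad H=\frac{4\Lambda+U^2}{4+\Lambda}.\tag{B.1}$$

*Step 2: What the budget implies.* By Itô's formula and $0\le\operatorname{sech}^2\le1$,
$$\mathbb E\log\cosh W_\tau=\tfrac12\mathbb E\int_0^\tau\operatorname{sech}^2W_t\,dt\ge\mathbb E\log\cosh W_2-\mathbb E(1-\tau/2)_+ .$$
To bound the first term on the right, write $\log\cosh y=|y|-\log2+\log(1+e^{-2|y|})$. The density of $|W_2|$ is at least $\pi^{-1/2}(1-y^2/4)$. Termwise integration of the series for $\log(1+e^{-2y})$ gives
$$\mathbb E\log\cosh W_2\ge\frac2{\sqrt\pi}-\log2+\frac1{\sqrt\pi}\Big(\frac{\pi^2}{24}-\frac{7\pi^4}{11520}\Big)>0.633 .$$
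Thus $J=\log\Lambda+(1+\log U)_+$ satisfies
$$\mathbb EJ\ge0.633-1.5=-0.867.\tag{B.2}$$

*Step 3: A pointwise comparison.* We claim that
$$J\le4H-2.319+\Lambda/1000.\tag{B.3}$$
Note that $J=\max\{\log\Lambda,\ 1+\log(\Lambda U)\}$ and $4H\ge16\Lambda/(4+\Lambda)$.

Suppose first that $\Lambda\le2$. On this range $\log\Lambda-16\Lambda/(4+\Lambda)$ is maximized at $\Lambda=28-16\sqrt3$, where it is less than $-2.319$. This handles the first entry of the maximum. For the second,
$$H-\frac{\Lambda+U}2=\frac{(\Lambda-U)(4-\Lambda-2U)}{2(4+\Lambda)}\ge0 .$$
So $1+\log(\Lambda U)\le1+2\log H\le4H-1-2\log2<4H-2.319$.

If $2\le\Lambda\le7$, then $J\le1+\log7<3$ and $4H\ge16/3$. If $\Lambda\ge7$, then $J\le1+\log\Lambda\le\log1000+\Lambda/1000$ and $4H>10$. This proves (B.3).

Combining (B.2) and (B.3) gives $4\mathbb EH\ge1.451$. By (B.1), $4r_q(0)+1\ge1.088$, so $r_q(0)\ge0.022$. ∎

### B.5 Proof of Theorem 3

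Center at $\zeta$, which then acts only as independent randomization. Multiply outcomes by $\sqrt n$ and measure sample size by $t=N/n$. The parameter becomes $\vartheta\sim\mathcal N(0,1/c)$. The sample mean $\bar X_t$ at a fixed time $t$ has variance $1/t$. Safety means mean squared error at most one, and the budget is $\mathbb Et\le1$.

Under any stopping rule the posterior is $\mathcal N(\mu,v)$, with $v=1/(t+c)$ and $\mu=(1-cv)\bar X_t$. Therefore
$$G_\nu r_q=\mathbb Ev+\mathbb E\varepsilon^2,\qquad \varepsilon=\hat\vartheta-\mu.\tag{B.4}$$
By Jensen's inequality, the minimum without safety is $v_0=1/(1+c)$. Let $\Delta(z)=\max(z^2,a_*)-2$, so that $\mathbb E\Delta(Z)=0$ and $\mathbb E\Delta(Z)^2=\kappa$.

**Lower bound.** Take a safe rule with $\mathbb Et\le1$. Let $\mathcal E=G_\nu r_q-v_0$ and $V=v-v_0$. We may assume $\mathcal E\le\kappa c^2$.

We have $V^2/v=v-2v_0+v_0^2/v$ and $\mathbb E(1/v)\le1/v_0$. With (B.4), this gives
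$$0\le\mathbb E[V^2/v]\le\mathbb EV\le\mathcal E,\qquad \mathbb E\varepsilon^2\le\mathcal E.\tag{B.5}$$
Since $v\le1/c$, it follows that $\mathbb EV^2=O(c)$. Hence $v\to1$ in $L^2$.

Let $\lambda\ge0$ be smooth and compactly supported. Evaluate it and its derivatives at $Z=\sqrt c\,\vartheta$, which is standard normal. Safety and Gaussian integration by parts under the posterior give
$$\mathbb E\lambda\ge\mathbb E[\lambda\,(\vartheta-\hat\vartheta)^2]\ge\mathbb E[v\lambda]+c\,\mathbb E[v^2\lambda'']-2\sqrt c\,\mathbb E[\varepsilon v\lambda'].$$
The last term is $O(c^{3/2})$ by (B.5). Also $\mathbb E[v^2\lambda'']\to\mathbb E\lambda''=\mathbb E[(Z^2-1)\lambda]$. Using $1-v_0=c+O(c^2)$ and $\mathbb EV=O(c^2)$, we obtain
$$-\mathbb E[V(\lambda-\mathbb E\lambda)]\ge c\,\mathbb E[(Z^2-2)\lambda]+o(c).$$
By Cauchy–Schwarz, the square of the left side is at most
$$\mathbb E[V^2/v]\;\mathbb E[v(\lambda-\mathbb E\lambda)^2]\le\mathcal E\,(\operatorname{Var}\lambda+o(1)).$$
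Whenever $\mathbb E[(Z^2-2)\lambda]>0$, this yields
$$\liminf\frac{\mathcal E}{c^2}\ge\frac{\big(\mathbb E[(Z^2-2)\lambda]\big)^2}{\operatorname{Var}\lambda}.$$
Let $\lambda$ approach $\lambda_*=(z^2-a_*)_+=\Delta+2-a_*$ in $L^2(\phi)$. Then $\operatorname{Var}\lambda_*=\kappa$ and $\mathbb E[(Z^2-2)\lambda_*]=\mathbb E[\Delta\lambda_*]=\kappa$. The ratio therefore tends to $\kappa$.

**Upper bound.** Fix $\eta>0$. Choose a smooth function $D$, equal to $z^2$ plus a constant for large $|z|$, such that
$$\inf_z\,(D(z)-z^2+2)>0,\qquad D>-\tfrac12,\qquad \mathbb ED(Z)=0,\qquad \mathbb ED(Z)^2\le\kappa+\eta .$$
To obtain it, mollify the convex function $\max(z^2+\delta,a)-2$ with a narrow symmetric kernel. Take $\delta>0$ small, and adjust $a$ near $a_*$ to make the mean zero.

Let $A=\log(1/c)$. Take a smooth odd function $\psi$ with $0\le\psi'\le1$, equal to $z$ on $[-A,A]$ and constant on $[A+1,\infty)$. We can keep $\psi''$ and $\psi'''$ bounded uniformly in $c$.

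Sample first to time $t_0=\lfloor n(1-c)\rfloor/n$, and put $z=\sqrt c\,\bar X_{t_0}$. Define
$$T(z)=1+c\,\big[D(\psi(z))+2(1-\psi'(z))-d_c\big],$$
where the constant $d_c$ makes $\mathbb ET=1$. The marginal law of $z$ is $\mathcal N(0,1+c/t_0)$, so $d_c\to0$. For small $c$ we have $T>t_0$. Moreover $T-1$, $T'$ and $T''$ are uniformly $O(cA^2)$.

Round $T$ randomly to an adjacent multiple $t$ of $1/n$, with $\mathbb E[t\mid z]=T$. Continue to time $t$ and report $\hat\vartheta=\bar X_t-\sqrt c\,\psi(z)$. This rule has bounded sample size, and $\mathbb Et=1$.

*Safety.* With $e=\bar X_{t_0}-\vartheta$, the risk at $\vartheta$ is
$$\mathbb E_\vartheta\Big[\frac1t+\frac{t_0^2e^2-t_0}{t^2}-2\sqrt c\,\frac{t_0e\,\psi}t+c\psi^2\Big].$$
Replacing $t$ by $T$ changes this by $O(1/n)=o(c)$. Gaussian integration by parts then turns it into
$$\mathbb E_\vartheta\big[T^{-1}+c\,(T^{-2})''-2c\,(\psi/T)'+c\psi^2\big]=1-c\,\mathbb E_\vartheta\big[D(\psi)-\psi^2+2\big]+o(c).$$
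All errors are uniform in $\vartheta$. By the first property of $D$, the rule is eventually safe.

*Performance.* We have $\mathbb Et=1$, $\ t\to1$ uniformly, and $\operatorname{Var}t=c^2(\mathbb ED(Z)^2+o(1))$. Hence
$$\mathbb Ev=v_0+v_0^2\,\mathbb E\frac{(t-1)^2}{t+c}\le v_0+(\kappa+\eta+o(1))c^2 .$$
Finally,
$$\varepsilon=cv\,(\bar X_t-\bar X_{t_0})+\sqrt c\,(v-1)z+\sqrt c\,(z-\psi(z)).$$
The second moments of these terms are $O(c^3A^2)$, $O(c^3A^4)$ and $O(ce^{-A^2/3})$. Each is $o(c^2)$. Apply (B.4) and let $\eta\downarrow0$. ∎

### B.6 Proof of Proposition 5.1

Center each cell at $\zeta_j$. Within a cell, estimate $\sigma$ by the standard deviation of $\lceil\sqrt n\rceil$ preliminary observations, clipped to $[\underline\sigma,\bar\mu^{1/4}]$. The ratio $h=\hat\sigma/\sigma$ is bounded and tends to one in probability, uniformly over $\mathcal P$. Apply the rule of Section 4, with anchor zero, to fresh outcomes measured in units of $\hat\sigma$.

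Let $Z$ be the standardized first-stage error. Given $h$, the second stage enters the risk only through its mean and variance. The risk divided by $\sigma^2/n$, and the expected size of the two stages divided by $n$, are therefore linear combinations of terms $\mathbb E[Z^i\mathbf 1\{Z\in I\}]$. Here $i\le2$, the set $I$ is one of three intervals, and the coefficients are bounded.

By the Berry–Esseen theorem and the uniform bound on $\mathbb EZ^4$, these terms approach their Gaussian values uniformly over intervals and over $\mathcal P$. The Gaussian expressions are continuous in $h$, uniformly in $\theta$. By Proposition 4.1, for large $n$ the rule is safe throughout $\mathcal P$. At $\theta=0$ it has relative risk at most $0.495$ and total expected sample size at most $0.9995n$. It never uses more than $2n$ observations.

Fix such an $n$ and order the cells at random. Apply Lemma A.1 to $\lfloor\sqrt K\rfloor$ blocks. Then use the rule above for as long as the reserve is at least $2n$, and the benchmark afterwards. The budget and safety follow as in Step 3 of Appendix B.2.

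When $\theta=\zeta$, the initial reserve tends to infinity in probability, uniformly over $\mathcal P$. Given the order, its later steps are independent and bounded, with means at least $0.0005n$. By Hoeffding's inequality, the probability of reverting to the benchmark tends to zero. Each cell is thus handled by the borrowing rule with probability tending to one, and this event is decided before the cell is sampled. Its relative risk is at most $0.495+o(1)$, which is below one half for large $K$. ∎
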